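\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Local Noise in Functional Factor Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Functional factor models separate long-range from short-range dependence by writing a covariance on $[0,1]^D$ as an analytic term of rank $K$ plus an arbitrary term of bandwidth $\delta$. The decomposition is known to be identifiable. We study how accurately it can be estimated from $n$ images. The minimax squared error is $n^{-1+P}$, where the ``price'' $P$ stays away from zero even for one factor, and away from one even for infinitely many. For loadings with radius of analyticity $\rho$, we show that as $D\to\infty$,
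\[
P\sim\frac{2K}{2K+1}\cdot\frac{\pi\arccos(1-2\delta)}{2\rho\log D}.
\]
A version of this formula holds up to universal constant factors for all $K$, $D$, $\rho$ and $\delta\le1/4$. Dimension therefore helps, at an exactly logarithmic rate, while low rank saves at most one third of the price in this limit. The formula is attained by an explicit estimator, the middle singular value of a matrix of order $2K+1$, which works on a regular grid and needs no nonconvex optimization. For narrow bands and unrestricted rank, we find the exact constant for curves, and show that volumes are strictly easier than slices and slices strictly easier than curves.
\end{abstract}

\section{Introduction}

A functional magnetic resonance imaging (fMRI) scan mixes two kinds of spatial dependence. Distant regions fluctuate together because they belong to a common network. Neighboring voxels fluctuate together for many reasons that have little to do with networks. A study of functional connectivity wants the first kind without the second.

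Descary and Panaretos (2019) showed how to make this separation for random curves. If the covariance is the sum of a finite-rank analytic kernel and a banded kernel, then the first is seen without contamination off the band, and analytic continuation determines it on the band. Stanley, Lazar and Reimherr (2024) built the \textit{functional factor model (FFM)} on this idea. They extended identifiability to $[0,1]^D$, proved consistency of a matrix completion estimator on almost every fixed grid, and observed that their bound on the number of identifiable factors grows with $D$. Their sequel (Stanley et al., 2025) treats whole-brain computation and temporal structure, and relies on the same identifiability theory.

These results say little about how much information the data hold. In one dimension, root-$n$ rates have been given for a fixed covariance of finite rank (Descary and Panaretos, 2019; Chakraborty and Panaretos, 2017). Such rates are not uniform over the model, since an analytic loading can lie almost entirely within one bandwidth, where it resembles noise. We know of no minimax rate or lower bound for the FFM. It has thus been unclear whether finite rank is what makes estimation feasible, and whether a higher-dimensional domain makes estimation easier or merely allows more factors to be counted.

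For one function of one variable, analytic continuation under an a priori bound is known to obey a power law (Demanet and Townsend, 2019; Trefethen, 2020; Grabovsky and Hovsepyan, 2020). Two features put the FFM outside that theory. The continuation takes place in $2D$ complex variables, and the rank constraint makes the parameter set nonconvex.

In this paper, we determine how rank and dimension govern the minimax exponent. There are three steps. First, we show that continuation into a box from its exterior loses a power of order only $1/\log D$. Second, we construct a nonlinear estimator that uses $K$ factors to multiply this loss by $2K/(2K+1)$. Third, we construct pairs of $K$-factor models showing that neither gain can be improved as $D\to\infty$, including the constant.

Several of our tools are classical. The passage from a modulus of continuity to a minimax rate follows Donoho and Liu (1991). Bounding a plurisubharmonic function along analytic discs is standard (Poletsky, 1991), and our logarithm has the same origin as the $\log D$ growth of the Hilbert transform on $\ell_\infty^D$-valued functions. Our estimator is assembled from Boolean sums of extrapolation rules (Gordon, 1971), and shares its aim with the noniterative factor estimator of Ihara and Kano (1986). Our least favorable kernels use the truncation of Smolyak (1963).

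Section \ref{sec:mod} defines the model and presents the results. Section \ref{sec:est} constructs the estimators, and Section \ref{sec:disc} discusses consequences and limitations. Formal statements and all proofs are in Supplement A.

\section{The Functional Factor Model and its Minimax Risk}
\label{sec:mod}

Throughout, $D\ge1$, $0<\delta\le1/4$, $\rho>0$ and $K\in\{1,2,\dots,\infty\}$.

\subsection{Completely-Observed Data}

A random function on $[0,1]^D$ follows an FFM if
\[
X(s)=\sum_{k=1}^K l_k(s)F_k+\epsilon(s).
\]
The factors $F_k$ are uncorrelated, with mean zero and unit variance. They are independent of the mean-zero error $\epsilon$, whose covariance is continuous and vanishes on the \textit{off-band set}
\[
\mcal{O}=\{(s,t):\ |s_d-t_d|\ge\delta\text{ for some }d\}.
\]
The target is the global covariance $g=\sum_k l_k\otimes l_k$, where $(a\otimes b)(s,t)=a(s)b(t)$.

To quantify analyticity, give each $u\in[0,1]$ the \textit{angle} $\theta(u)=\arccos(1-2u)$, and put $\Theta=\theta(\delta)$. Thus $\Theta\le\pi/3$, and $\Theta\sim2\sqrt\delta$ for small $\delta$. For $\nu\in\{0,1,\dots\}^D$, let $\phi_\nu(s)=\prod_d\cos(\nu_d\theta(s_d))$ be the Chebyshev polynomial of total degree $|\nu|=\sum_d\nu_d$. For $f=\sum_\nu\hat f_\nu\phi_\nu$, define
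\[
\norm{f}_\rho=\sum_\nu|\hat f_\nu|e^{\rho|\nu|},\qquad
\G_K=\Big\{\sum_{k=1}^K l_k\otimes l_k:\ \sum_{k=1}^K\norm{l_k}_\rho^2\le1\Big\}.
\]
A function is real analytic on the closed cube exactly when $\norm{f}_\rho<\infty$ for some $\rho>0$. Loadings may vanish, so $\G_K$ increases with $K$. The stability of continuation onto the band is measured by
\[
\omega_K(\eps)=\sup\big\{\norm{g-g'}_\infty:\ g,g'\in\G_K,\ |g-g'|\le\eps\text{ on }\mcal{O}\big\}.
\]
Identifiability is the statement $\omega_K(0)=0$.

\subsection{Discretely-Observed Data}

We observe $n$ independent copies of $X$ on the regular grid $\{(i-\frac12)/M:1\le i\le M\}^D$, where $M=M_n\ge(\log n)^3$. Let $\norm{\cdot}_2^2$ be the mean square of a kernel over all pairs of grid points. The minimax risk is
\[
\mcal{R}_n=\inf_{\hat g}\,\sup\,\E\norm{\hat g-g}_2^2,
\]
where the supremum is over FFMs with $g\in\G_K$ and $\sup_s\E X(s)^4\le1$. With no error term, the empirical covariance would have risk at most $1/n$. We therefore write
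\[
\mcal{R}_n=n^{-1+P_n},\qquad \underline P=\liminf_{n}P_n,\qquad\overline P=\limsup_{n}P_n,
\]
and call these exponents the \textit{price} of local noise. Theorem \ref{thm:red} shows that $\mcal{R}_n$ equals $\omega_K(n^{-1/2})^2$ up to powers of $\log n$.

\subsection{Dependence on Rank and Dimension}

Define
\[
\Pi_K(z)=\frac{2Kz}{2K+1-z},\qquad\Pi_\infty(z)=z\qquad(0\le z\le1),
\]
and $\Pi_K(z)=1$ for $z>1$. Our main result, Theorem \ref{thm:main}, states that $0<\underline P\le\overline P<1$ always, and that
\begin{equation}
\label{eqn:main}
\underline P,\ \overline P=\big(1+O((\log D)^{-1/2})\big)\,\Pi_K(z_D),\qquad z_D=\frac{\pi\Theta}{2\rho\log(D+1)},
\end{equation}
as $D\to\infty$, uniformly in $K$, $\delta$ and $\rho$. For every $D\ge1$, both prices are within universal constant factors of $\Pi_K(z_D)$.

Formula (\ref{eqn:main}) has three consequences. First, for fixed $\delta$ and $\rho$ the exponent approaches the parametric one as $D$ grows. It does so slowly, although the volume of the band decays exponentially. Second, in this limit one factor costs $2/3$ of the price of infinitely many, two factors cost $4/5$, and twelve cost $24/25$. Third, if $D\to\infty$ and $\rho\to0$ with $z_D\to z$, the exponent $1-P$ tends to
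\[
\frac{1-z}{1-z/(2K+1)}\quad\text{if }z<1,\qquad\text{and to }0\quad\text{if }z\ge1.
\]
There is thus a critical radius of analyticity, $\pi\Theta/(2\log D)$, and it is the same for all $K$.

\subsection{Narrow Bands in Low Dimensions}

Imaging applications have $D\le3$. For fixed $D$ and $\delta\to0$, Theorem \ref{thm:narrow} gives the constants in Table \ref{tab:narrow}. The three entries for unrestricted rank are disjoint, so the benefit of dimension is already present in the steps from curves to slices and from slices to volumes.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & $D=1$ & $D=2$ & $D=3$\\ \hline\hline
$K=\infty$ & $\sqrt2$ & $[1,\ 1.083]$ & $[0.816,\ 0.951]$\\
any $K\ge1$ & $[1,\ \sqrt2]$ & $[0.707,\ 1.083]$ & $[0.577,\ 0.951]$
\end{tabular}
\caption{Bounds on the limit points of $\rho\underline P/\sqrt\delta$ and $\rho\overline P/\sqrt\delta$ as $\delta\to0$.}
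\label{tab:narrow}
\end{table}

\section{Estimation}
\label{sec:est}

Let $\hat c=n^{-1}\sum_iX_i\otimes X_i$, $\eps=n^{-1/2}$ and $m=\lceil\rho^{-1}\log n\rceil$. Fix grid points $x$ and $y$. If $(x,y)\in\mcal{O}$, set $\hat g(x,y)=\hat c(x,y)$. Otherwise we extrapolate to $x$ and to $y$ at several levels of accuracy and combine the results. For weights $w$ on the grid, write $f(w)=\sum_sw(s)f(s)$, and use the same notation in each argument of a kernel.

\subsection{Extrapolation Weights}
\label{sec:weights}

Apply the reflection $s_d\mapsto1-s_d$ in each coordinate with $x_d+y_d>1$. This preserves the grid and the model, and ensures $x_d,y_d\le5/8$. The angles through which $x_d$ or $y_d$ must increase to leave the band are
\[
r_d=\theta(y_d+\delta)-\theta(x_d),\qquad r_d'=\theta(x_d+\delta)-\theta(y_d).
\]
For $D\ge2$, sort the coordinates by increasing $r_d$. Let $U$ hold the first $p=\lfloor D/2\rfloor$ and $U'$ the last $p$. Put $r=\max_{U}r_d$ and $r'=\max_{U'}r'_d$, and set
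\[
k=\frac1{\eta(r)}-1,\qquad k'=\frac1{\eta(r')}-1,
\]
where $\eta(\cdot)\in(0,1)$ is the exponent (\ref{eqn:eta}) in Supplement A. Exchange the roles of $x$ and $y$ if necessary so that $k\ge k'$. For $D=1$, order the points so that $r_1\le r_1'$, define $k$ from $U=\{1\}$ and $p=1$, and take $U'=\emptyset$, $k'=0$.

Let $A$ be the set of grid points $s$ that agree with $x$ outside $U$ and have $|s_d-y_d|\ge\delta$ for some $d\in U$. \textit{Weights of level $u$ for $x$} are weights $w$ supported on $A$ such that
\begin{equation}
\label{eqn:lp}
\sum_s|w(s)|\le2\eps^{-u},\qquad|\phi_\nu(x)-\phi_\nu(w)|\le\eps^{ku}e^{\rho|\nu|}\quad(|\nu|\le m).
\end{equation}
This is a linear program that does not involve the data. Define $A'$ and weights for $y$ symmetrically, using $U'$ and $k'$. When $D=1$, the weights for $y$ are zero. Because $U$ and $U'$ are disjoint,
\begin{equation}
\label{eqn:far}
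A\times\{y\},\quad\{x\}\times A'\quad\text{and}\quad A\times A'\quad\text{all lie in }\mcal{O}.
\end{equation}

\subsection{Combining the Extrapolations}
\label{sec:comb}

If $K=\infty$, set $\hat g(x,y)=\hat c(w,y)$, where $w$ has level $1/(1+k)$. If $K<\infty$, proceed as follows.
\begin{enumerate}
\item[(a)] Let $\lambda=k'/k$, $S_0=0$ and $S_{i+1}=1+\lambda S_i$. For $0\le i,j\le2K$, put
\[
P_{xy}=\frac1{1+kS_{2K+1}/S_{2K}},\qquad u_i=P_{xy}\frac{S_i}{S_{2K}},\qquad u'_j=P_{xy}-u_{2K-j}.
\]
Find weights $w_i$ of level $u_i$ for $x$ and weights $w'_j$ of level $u'_j$ for $y$.
\item[(b)] Form the square matrices of order $2K+1$ with entries
\[
\mb J_{ij}=\mathbf 1\{i+j\le2K\},\qquad
\mb W_{ij}=\mb J_{ij}\big\{\hat c(w_i,y)+\hat c(x,w'_j)-\hat c(w_i,w'_j)\big\}.
\]
\item[(c)] With $\sigma_{K+1}$ denoting the middle singular value, set
\begin{equation}
\label{eqn:est}
\hat g(x,y)=\sigma_{K+1}(\mb I+\mb J^{-1}\mb W)-1.
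\end{equation}
\end{enumerate}
Each retained entry of $\mb W$ estimates $g(x,y)$ with small variance and possibly large bias. These biases are entries of a matrix of rank at most $K$, and such a perturbation cannot move the middle singular value of a multiple of $\mb I$. The entries are sample covariances of linear functionals of the images, so the full covariance need not be stored.

\subsection{Least Squares and an Unknown Number of Factors}
\label{sec:ls}

Write $\norm{\Delta}_{\mcal{O}}=\norm{\Delta\mathbf 1_{\mcal{O}}}_2$. A close relative of the estimator of Stanley et al.\ (2024) is a kernel $\tilde g\in\G_K$ that minimizes $\norm{\hat c-\tilde g}_{\mcal{O}}$ to within $n^{-1/2}$. This problem is nonconvex for finite $K$, but its solution is minimax up to logarithms for every $D$ and $K$. If $K$ is unknown, a scree rule can be used: let $\check g$ be any kernel with $\norm{\hat c-\check g}_{\mcal{O}}\le n^{-1/2}\log n$ in the smallest class $\G_{K'}$ that contains one. Theorem \ref{thm:red} covers both estimators.

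\section{Discussion}
\label{sec:disc}

Stanley et al.\ (2024) suggested, by counting identifiable factors, that the FFM becomes less demanding as the dimension grows. Our results confirm this at the level of estimation error and give the size of the gain. They also show that the polynomial rate is due to analyticity. Finite rank is not needed for it, and does not restore the parametric rate uniformly.

There are three lessons for practice. First, one should keep every pair of voxels that is separated in \emph{some} coordinate. The band-deleting tensor of Stanley et al.\ (2024, 2025) keeps only pairs separated in \emph{every} coordinate. With that set in place of $\mcal{O}$, kernels depending on the first coordinate alone show that the modulus is no better than for $D=1$. Second, overspecification is cheap. The risk bound for (\ref{eqn:est}) holds with any upper bound on the number of factors, and $\Pi_\infty\le\frac32\Pi_1$. Third, our upper bounds use the data only through $\E(\hat c-g)^2\le1/n$ on $\mcal{O}$. They therefore cover temporally dependent images, with $n$ an effective sample size.

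The results have limitations. The leading constant is exact as $D\to\infty$, and for $D=1$, $K=\infty$ as $\delta\to0$. At fixed $D$ and $\delta$ we determine the price only up to a universal factor, and we do not prove that $\underline P=\overline P$. The constants used to tune (\ref{eqn:est}) are very conservative for small $D$, where the upper bounds in Table \ref{tab:narrow} are achieved by least squares. We treat $\delta$ and $\rho$ as known. Finally, the least favorable models change with $n$ and concentrate at a corner of the cube. They do not contradict root-$n$ convergence at a fixed model, and other domains may have other constants.

\pagebreak
\begin{center}
\textbf{\Large Supplement A: The Price of Local Noise in Functional Factor Modeling}
\end{center}
\setcounter{section}{0}

\section{Notation and Definitions}

Unless called universal, constants $C$ may depend on $D,\delta,\rho,K$ and may change between occurrences. We also view a function on the cube as an even, $2\pi$-periodic function of each angle. The \textit{polystrip of width $h$} is $\{\theta\in\mathbb C^D:\max_d|\Im\theta_d|<h\}$. We use four standard facts.

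\begin{enumerate}
\item[(N1)] \textit{Coefficients.} A function with $\norm f_\rho<\infty$ is holomorphic on the polystrip of width $\rho$, and is continuous and bounded by $\norm f_\rho$ on its closure. Truncation to $|\nu|\le m$ does not increase the norm and changes $f$ on the cube by at most $e^{-\rho m}\norm f_\rho$. In particular, for $m=\lceil\rho^{-1}\log n\rceil$, truncating the loadings changes a member of $\G_K$ by at most $2/n$. Conversely, if $f$ is even, periodic, holomorphic and bounded by one on the polystrip of width $h$, then shifting contours gives $|\hat f_\nu|\le2^De^{-h|\nu|}$.

\item[(N2)] \textit{Polarization.} If $\sum_{i\le K}\norm{a_i}_\rho\norm{b_i}_\rho\le1/2$, then $\sum_{i\le K}(a_i\otimes b_i+b_i\otimes a_i)$ is a difference of two members of $\G_K$. To see this, rescale so that $\norm{a_i}_\rho=\norm{b_i}_\rho$ and use the loadings $(a_i\pm b_i)/\sqrt2$.

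\item[(N3)] \textit{Markov's inequality.} A polynomial $f$ of degree $m$ on an interval of length $a$ satisfies $\sup|f'|\le(2m^2/a)\sup|f|$. On a convex body of minimal width $a$, $\sup|\nabla f|\le(4m^2/a)\sup|f|$ (Wilhelmsen, 1974). Hence, for large $n$, a polynomial kernel $\Delta$ of degree $O(\log n)$ satisfies
\[
\norm\Delta_\infty\le(\log n)^C\norm\Delta_2,\qquad\sup_{\mcal{O}}|\Delta|\le(\log n)^C\norm\Delta_{\mcal{O}}.
\]
Indeed, in the cube $[0,1]^{2D}$, and in each convex piece $\{\pm(s_d-t_d)\ge\delta\}$ of $\mcal{O}$, there is a ball of radius $C^{-1}(\log n)^{-2}$ on which $|\Delta|$ is at least half its maximum over that body. As $M\ge(\log n)^3$, the ball holds a fraction at least $(\log n)^{-C}$ of the grid pairs.

\item[(N4)] \textit{Subharmonicity.} If $f$ and $Z$ are holomorphic, $\log|f\circ Z|$ is subharmonic. On a disc, strip or slit strip, a subharmonic function that is bounded above is at most the integral of its boundary upper limits against harmonic measure (Ransford, 1995, Chapters 3--4).
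\end{enumerate}

Since $\theta'(u)=\{u(1-u)\}^{-1/2}$ is convex and symmetric about $1/2$, the angle increases by at most $\Theta$ over any interval of length $\delta$. In Section \ref{sec:weights} this gives
\begin{equation}
\label{eqn:reach}
r_d+r_d'\le2\Theta.
\end{equation}

\section{Theoretical Support}

\subsection{Reduction to Analytic Continuation}

We first show that the statistical problem is as hard as the deterministic one, and no harder.

\begin{theorem}[Reduction]
\label{thm:red}
For large $n$,
\[
(\log n)^{-C}\omega_K(n^{-1/2})^2\le\mcal{R}_n\le(\log n)^C\omega_K(n^{-1/2})^2.
\]
The upper bound is attained by $\tilde g$. The lower bound holds even for completely observed Gaussian data. With probability at least $1-(\log n)^{-2}$, $\norm{\check g-g}_\infty\le(\log n)^C\omega_K(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $\eps=n^{-1/2}$. Scaling the kernels shows that $\omega_K(t\eps)\le t\omega_K(\eps)$ for $t\ge1$. Constant loadings show that $\omega_K(\eps)\ge\eps$.

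For the upper bound, let $Z=\norm{\hat c-g}_{\mcal{O}}$, so $\E Z^2\le\eps^2$ and $\norm{\tilde g-g}_{\mcal{O}}\le2Z+\eps$. By (N1) and (N3), $\sup_{\mcal{O}}|\tilde g-g|\le(\log n)^C(Z+\eps)$. Thus
\[
\norm{\tilde g-g}_\infty\le(\log n)^C(1+Z/\eps)\,\omega_K(\eps),
\]
and we square and take expectations. The event $Z\le\eps\log n$ has probability at least $1-(\log n)^{-2}$. On it, $\check g$ exists and lies in $\G_K$, and the same argument applies.

For the lower bound, take a pair that attains at least half of $\omega_K(\eps/2)$ and truncate its loadings at degree $m$. For large $n$, this gives $g,g'\in\G_K$ whose difference $\Delta$ has degree at most $2m$ and satisfies $\sup_{\mcal{O}}|\Delta|\le\eps$ and $\norm\Delta_\infty\ge\omega_K(\eps)/8$. With $a=1/(100m^2)$, we claim that
\begin{equation}
\label{eqn:ext}
|\Delta(s,t)|\le2\eps\quad\text{if }|s_d-t_d|\ge\delta-4a\text{ for some }d.
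\end{equation}
Suppose $s_d-t_d\ge\delta-4a$, and move $(s_d,t_d)$ linearly to $(1,0)$ in unit time. The path lies in $\mcal{O}$ after time $16a/3$. By Markov's inequality, the maximum $\mu$ of $|\Delta|$ on it satisfies $\mu\le\eps+8m^2(16a/3)\mu\le\eps+\mu/2$. This proves (\ref{eqn:ext}).

Take the partition of unity by tensor-product hat functions of mesh $a$. On the support of each, choose interpolation nodes for polynomials of degree at most $m$ that maximize the absolute Vandermonde determinant. The Lagrange polynomials are then bounded by one on that support. Multiplying them by the hat functions gives continuous functions $\psi_\alpha$, $1\le\alpha\le N\le(\log n)^C$. Each is bounded by one and is supported in a box $Q_\alpha$ of side at most $2a<\delta$ that contains its node $s_\alpha$. Every polynomial $f$ of degree at most $m$ equals $\sum_\alpha f(s_\alpha)\psi_\alpha$.

Let $\mb G,\mb G'$ be the matrices of $g,g'$ at the nodes. Write $\mb G-\mb G'=\mb H+\mb H'$, where $\mb H$ keeps the entries for which $Q_\alpha\times Q_\beta$ is disjoint from $\mcal{O}$. The operator norm of $\mb H$ is at most $2N$, and by (\ref{eqn:ext}) the entries of $\mb H'$ are at most $2\eps$ in modulus. Put
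\[
\mb\Sigma=\mb G+2N\mb I,\qquad\mb\Sigma'=\mb G'+(2N\mb I+\mb H)=\mb\Sigma-\mb H'.
\]
Let $X=\gamma^{1/2}\sum_\alpha\xi_\alpha\psi_\alpha$, where $\gamma=1/(10N^2)$ and $\xi$ is centered Gaussian with covariance $\mb\Sigma$ or $\mb\Sigma'$. The matrices $2N\mb I$ and $2N\mb I+\mb H$ are nonnegative definite and produce error covariances that vanish on $\mcal{O}$. So both laws are FFMs, with global covariances $\gamma g$ and $\gamma g'$. Their variances are at most $\gamma(1+4N^2)\le1/2$, so $\E X(s)^4\le1$.

Since $\norm{\mb\Sigma^{-1/2}\mb H'\mb\Sigma^{-1/2}}_F\le\eps\le1/2$, the Kullback--Leibler divergence between the two samples is at most $n\eps^2/2=1/2$. Their total variation distance is then at most $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $\mcal{R}_n\ge\gamma^2\norm\Delta_2^2/16$, and (N3) completes the proof.
\end{proof}

\subsection{Continuation into a Box}

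The next lemma is the source of the gain in dimension. For an integer $p\ge1$, put
\[
\ell=\log\max(p,2),\quad\beta=\min(\tfrac12,\ell^{-1/2}),\quad
q=1-\min(\tfrac p2,1)\,\frac2\pi\arctan\frac{2\ell\beta}{\pi(3+\beta)},\quad
c_p=\beta+\frac{(3+\beta)q}{1-q}.
\]
Then $0<q<1$, and $c_p=O((\log p)^{-1/2})$ as $p\to\infty$. Consider the harmonic measure of the slit $[3,\pi]$ in the strip $|\Im\zeta|<\rho$, extended by one on the slit. Let $1-\eta_0>0$ be its minimum over $[0,\pi]$, and define
\begin{equation}
\label{eqn:eta}
\eta(r)=\min\Big\{\eta_0,\ \frac{\pi(r+c_p\Theta)}{2\rho\ell}\Big\}.
\end{equation}

Let $U$ be a set of $p$ coordinates, and suppose $|x_d-y_d|<\delta$ and $y_d\le5/8$ for $d\in U$. Let $V$ be the slice of the cube on which $s_d=x_d$ for $d\notin U$. Let $I_d$ be the union of those components of $\{u\in[0,1]:|u-y_d|\ge\delta\}$ that have length at least $\delta/2$. It contains $[y_d+\delta,1]$, and its complement lies in $(y_d-2\delta,y_d+\delta)$. Set
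\[
E=\{s\in V:s_d\in I_d\text{ for some }d\in U\},\qquad\alpha_d=\theta(y_d+\delta),\qquad r=\max_{d\in U}\{\alpha_d-\theta(x_d)\}\le2\Theta.
\]

\begin{lemma}
\label{lem:cont}
If $\norm f_\rho<\infty$, then $|f(x)|\le(\sup_E|f|)^{1-\eta(r)}\norm f_\rho^{\eta(r)}$.
\end{lemma}

Only one coordinate needs to leave the band at a time. The proof uses an analytic disc along whose boundary the coordinates take turns doing so.

\begin{proof}
We may assume $\norm f_\rho=1$ and $\sup_E|f|<1$. Take any $\eps\in(\sup_E|f|,1)$ and put $v=1+\log|f|/\log(1/\eps)$, viewed as a function of the angles in $U$. Then $v\le1$ on the polystrip of width $\rho$, and $v\le0$ on $E$. It suffices to show $v(x)\le\eta(r)$.

We have $\alpha_d\le\theta(7/8)<2.42$, and $v\le0$ at real points whose $d$th angle lies in $[\alpha_d,2\pi-\alpha_d]$. This interval contains $[3,\pi]$, so (N4) applied in one angle gives $v(x)\le\eta_0$. It also contains $[\alpha_d,\alpha_d+2b]$, where $b=\beta\Theta$.

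Let $\mu=\max(0,\sup_Vv)$. Consider real angles $\xi_d$ with $0<\alpha_d-\xi_d\le a\le3\Theta$ for all $d\in U$, and put $h=\pi(a+b)/(2\ell)$. We claim that
\begin{equation}
\label{eqn:step}
v(\xi)\le h/\rho+q\mu.
\end{equation}
This is trivial if $h\ge\rho$, so assume $h<\rho$.

First take any real vectors $t,t'$ with $\max_d|t'_d|\le h$. The function $\zeta\mapsto v(t+\zeta t'/h)$ is subharmonic and at most one for $0<\Im\zeta<\rho$, and is at most $\mu$ on the real axis. Evaluating at $\zeta=ih$ gives
\begin{equation}
\label{eqn:crude}
v(t+it')\le h/\rho+\mu.
\end{equation}
If $t_d=\alpha_d+b$ for some $d$, the function is also nonpositive on $[-b,b]$. It is then dominated by $\Im\zeta/\rho$ plus $\mu$ times the harmonic measure of $\mathbb R\setminus[-b,b]$ in the upper half-plane. In that case,
\begin{equation}
\label{eqn:fine}
v(t+it')\le h/\rho+\mu\{1-(2/\pi)\arctan(b/h)\}.
\end{equation}

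Now let $Z_d$ map the unit disc conformally onto the half-strip $\{\Re\zeta<\alpha_d+b,\ |\Im\zeta|<h\}$, with $Z_d(0)=\xi_d$. Seen from $\xi_d$, the vertical end of the half-strip has harmonic measure
\[
\frac4\pi\arctan e^{-\pi(\alpha_d+b-\xi_d)/(2h)}\ge\frac4\pi\arctan e^{-\ell}\ge\frac1{\max(p,2)}.
\]
Its preimage is therefore an arc of at least this normalized length. Rotate the disc separately for each $d$, so that the $p$ arcs cover a fraction at least $\min(p/2,1)$ of the circle. The boundary values of $v\circ Z$ satisfy (\ref{eqn:fine}) on these arcs and (\ref{eqn:crude}) elsewhere, apart from finitely many points. Since $b/h\ge2\ell\beta/\{\pi(3+\beta)\}$, (N4) gives (\ref{eqn:step}).

Every point of $V\setminus E$ satisfies the hypothesis of (\ref{eqn:step}) with $a=3\Theta$. Taking the supremum over these points gives $(1-q)\mu\le\pi(3+\beta)\Theta/(2\rho\ell)$. A second application of (\ref{eqn:step}), at $x$ with $a=r$, gives $v(x)\le\pi(r+c_p\Theta)/(2\rho\ell)$.
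\end{proof}

\subsection{Estimation}

We return to the notation of Section \ref{sec:est}. Duality turns Lemma \ref{lem:cont} into weights.

\begin{lemma}
\label{lem:weights}
Suppose $n\ge2$, $M\ge8Dm^2/\delta$ and $0\le(1+k)u\le1$. Then weights of level $u$ exist, and any such weights satisfy $|f(x)-f(w)|\le3\eps^{ku}\norm f_\rho$ for all $f$.
\end{lemma}

\begin{proof}
The set $E$ is a union of boxes in $V$ with sides at least $\delta/2$, and its grid points lie in $A$. Each point of a box is within $1/M$, in every coordinate, of a grid point of that box. For $f$ of degree at most $m$, Markov's inequality gives
\[
\sup_E|f|\le\max_A|f|+\frac{4Dm^2}{\delta M}\sup_E|f|,
\]
so $\sup_E|f|\le2\max_A|f|$. Since $k=(1-\eta(r))/\eta(r)$, Lemma \ref{lem:cont} and the weighted arithmetic--geometric mean inequality give
\[
|f(x)|\le2\eps^{-u}\max_A|f|+\eps^{ku}\norm f_\rho.
\]
By the Hahn--Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. The first of these is given by weights satisfying (\ref{eqn:lp}). For $|\nu|>m$ we have $\eps e^{\rho|\nu|}\ge1$, and so
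\[
|\phi_\nu(x)-\phi_\nu(w)|\le3\eps^{-u}\le3\eps^{1-u}e^{\rho|\nu|}\le3\eps^{ku}e^{\rho|\nu|}.
\]
Summing over the coefficients of $f$ proves the last claim.
\end{proof}

The same holds for $y$ with $k'$ in place of $k$, trivially so when $D=1$. Define
\[
h_+=\frac{\pi(1+c_p)\Theta}{2\log\max(p,2)}\ \text{ with }p=\lfloor D/2\rfloor\ \text{ if }D\ge2,\qquad h_+=\frac{\pi(1+c_1)\Theta}{\log2}\ \text{ if }D=1.
\]

\begin{theorem}[Risk of the Explicit Estimator]
\label{thm:est}
Let $n\ge2$, $M\ge8Dm^2/\delta$ and $P_+=\min\{\eta_0,\Pi_K(h_+/\rho)\}$. If $g\in\G_K$ with $K<\infty$, and $\E(\hat c-g)^2\le1/n$ on $\mcal{O}$, then at all grid points
\[
\E\{\hat g(x,y)-g(x,y)\}^2\le324(2K+1)^2\,n^{-1+P_+}.
\]
For $K=\infty$, the bound is $25\,n^{-1+P_+}$.
\end{theorem}

\begin{proof}
Assume $(x,y)\notin\mcal{O}$, the other case being trivial. For $D\ge2$, the sorting and (\ref{eqn:reach}) give $r+r'\le2\Theta$, so $\eta(r)+\eta(r')\le2h_+/\rho$. For $D=1$ we have $r\le\Theta$, so $\eta(r)\le h_+/(2\rho)$. In both cases,
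\begin{equation}
\label{eqn:kk}
k\ge\frac{k+k'}2\ge\frac\rho{h_+}-1.
\end{equation}

If $K=\infty$, the level is $\eta(r)\le P_+$. Since $\norm{g(\cdot,y)}_\rho\le1$, Lemma \ref{lem:weights} bounds $|g(x,y)-g(w,y)|$ by $3\eps^{1-\eta(r)}$. By (\ref{eqn:far}), $(\hat c-g)(w,y)$ has root mean square at most $2\eps^{1-\eta(r)}$. This proves the last claim.

Let $K<\infty$ and write $P=P_{xy}$. We first show $P\le P_+$. Summing $(1-\lambda^i)(1-\lambda^{2K-i})\ge0$ over $0\le i\le2K$ gives $(2K+1)(1+\lambda^{2K})\ge2S_{2K+1}$. Hence
\[
(1+\lambda)S_{2K}=2S_{2K+1}-1-\lambda^{2K}\le\frac{4K}{2K+1}S_{2K+1},
\]
and by (\ref{eqn:kk}),
\[
\frac{1-P}P=k\frac{S_{2K+1}}{S_{2K}}\ge\frac{2K+1}{2K}\cdot\frac{k+k'}2\ge\frac{2K+1}{2K}\Big(\frac\rho{h_+}-1\Big).
\]
This gives $P\le\Pi_K(h_+/\rho)$. Also $P\le1/(1+k)\le\eta_0$. All levels lie in $[0,P]$, so Lemma \ref{lem:weights} applies to them.

The levels have two properties. If $i+j\le2K$, then $u_i+u'_j\le P$. If $i+j>2K$, then $i\ge1$ and
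\[
ku_i+k'u'_j\ge ku_i+k'(P-u_{i-1})=kP\,\frac{S_i-\lambda S_{i-1}+\lambda S_{2K}}{S_{2K}}=kP\,\frac{S_{2K+1}}{S_{2K}}=1-P.
\]
Define
\[
\mb L_{ij}=\sum_{a=1}^K\{l_a(x)-l_a(w_i)\}\{l_a(y)-l_a(w'_j)\},\qquad\mb N=\mb W-g(x,y)\mb J+\mb L.
\]
The matrix $\mb L$ has rank at most $K$. For $i+j\le2K$, expanding the product shows that $\mb N_{ij}$ is the expression defining $\mb W_{ij}$ with $\hat c-g$ in place of $\hat c$. By (\ref{eqn:lp}), (\ref{eqn:far}) and the first property, its root mean square is at most $8\eps^{1-P}$. For $i+j>2K$ we have $\mb N_{ij}=\mb L_{ij}$, which is at most $9\eps^{1-P}$ in modulus by Lemma \ref{lem:weights} and the second property. Thus $\E\norm{\mb N}_F^2\le81(2K+1)^2n^{-1+P}$.

Put $t=1+g(x,y)\ge0$, so that
\[
\mb I+\mb J^{-1}\mb W=(t\mb I-\mb J^{-1}\mb L)+\mb J^{-1}\mb N.
\]
Weyl's inequality $\sigma_{i+j-1}(\mb A+\mb B)\le\sigma_i(\mb A)+\sigma_j(\mb B)$ gives
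\[
t=\sigma_{2K+1}(t\mb I)\le\sigma_{K+1}(t\mb I-\mb J^{-1}\mb L)\le\sigma_1(t\mb I)=t.
\]
The matrix $\mb J$ forms partial sums, so its inverse forms differences and has operator norm at most two. Using Weyl's inequality again, $|\hat g(x,y)-g(x,y)|\le2\norm{\mb N}_F$.
\end{proof}

\subsection{Least Favorable Loadings and the Main Theorem}

We now build two $K$-factor covariances whose difference is nearly local. Put
\[
\kappa=\frac1{4\log(eD)},\qquad h_-=\frac{\pi\Theta}{2\log(3D/\kappa)}.
\]

\begin{lemma}
\label{lem:low}
For $K<\infty$ and small $\eps$, $\ \omega_K(\eps)\ge\eps^{\,1-(1-2\kappa)\Pi_K(h_-/\rho)}\{\log(1/\eps)\}^{-C}$.
\end{lemma}

\begin{proof}
On the strip $|\Im\zeta|<h_-$, let
\[
\chi(\zeta)=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\zeta-2\pi j)}{2h_-}.
\]
This function is even, periodic and holomorphic, and every term has positive real part. Also $\chi(0)\ge1$. Put $a=e^{-\pi\Theta/(2h_-)}=\kappa/(3D)\le1/12$. Since $\pi\ge3\Theta$, on $[\Theta,\pi]$ we have $0<\chi\le2a+4a^3/(1-a^6)\le3a$.

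Let $h=\min(h_-,\rho)$. Define $\tau$ and $T$ by
\[
\eps=e^{-\{(2K+1)\rho-h\}\tau},\qquad T=2Kh\tau=\Pi_K(h_-/\rho)\log(1/\eps),
\]
and set $f=\exp\{-3aT\sum_d1/\chi(\theta_d)\}$. Then $|f|\le1$ on the polystrip of width $h$, $f(0)\ge e^{-\kappa T}$, and $0<f(s)\le e^{-T}$ if some $s_d\ge\delta$. In an off-band pair, at least one point has a coordinate at least $\delta$. Hence $|f\otimes f|\le e^{-T}$ on $\mcal{O}$.

For $1\le i\le2K$, let $f_i$ collect the terms of the Chebyshev series of $f$ with $(i-1)\tau\le|\nu|<i\tau$. Let $f_{2K+1}$ collect the rest. By (N1),
\[
\norm{f_i}_\infty\le C\tau^De^{-h(i-1)\tau}\quad(i\le2K+1),\qquad\norm{f_i}_\rho\le C\tau^De^{(\rho-h)i\tau}\quad(i\le2K).
\]
Define
\[
\Delta=\sum_{i+j\le2K+1}f_i\otimes f_j=\sum_{i=1}^K(f_i\otimes\tilde f_i+\tilde f_i\otimes f_i),\qquad\tilde f_i=\tfrac12f_i+\sum_{i<j\le2K+1-i}f_j.
\]
The terms of $f\otimes f$ omitted from $\Delta$ have $i+j-2\ge2K$, so $\norm{f\otimes f-\Delta}_\infty\le C\tau^{2D}e^{-T}$. Therefore $|\Delta|\le C\tau^{2D}e^{-T}$ on $\mcal{O}$. As $2\kappa\le1/2$, also $\Delta(0,0)\ge e^{-2\kappa T}/2$ for small $\eps$.

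Let $B=C_1\tau^{2D}e^{(\rho-h)(2K+1)\tau}=C_1\tau^{2D}e^{-T}/\eps$. If $C_1$ is large, then $\sum_{i\le K}\norm{f_i}_\rho\norm{\tilde f_i}_\rho\le B/2$ and $|\Delta|/B\le\eps$ on $\mcal{O}$. By (N2), $\Delta/B$ is a difference of two members of $\G_K$. Thus
\[
\omega_K(\eps)\ge\frac{\Delta(0,0)}B\ge\frac{\eps\,e^{(1-2\kappa)T}}{2C_1\tau^{2D}}.\qedhere
\]
\end{proof}

\begin{theorem}[Price of Local Noise]
\label{thm:main}
For all $D\ge1$, $0<\delta\le1/4$, $\rho>0$ and $1\le K\le\infty$,
\[
0<(1-2\kappa)\,\Pi_K(h_-/\rho)\le\underline P\le\overline P\le\min\{\eta_0,\Pi_K(h_+/\rho)\}<1.
\]
The ratios $\underline P/\Pi_K(z_D)$ and $\overline P/\Pi_K(z_D)$ lie between two positive universal constants. They equal $1+O((\log D)^{-1/2})$ as $D\to\infty$, uniformly in $K$, $\delta$ and $\rho$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:est}, whose grid condition holds for large $n$. For finite $K$, the lower bound follows from Theorem \ref{thm:red} and Lemma \ref{lem:low}. For $K=\infty$, use $\G_K\subset\G_\infty$ and let $K\to\infty$.

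The ratios $h_\pm/(\rho z_D)$ are positive, depend only on $D$, and equal $1+O((\log D)^{-1/2})$. The same is true of $1-2\kappa$. On $(0,1)$ we have $z\Pi_K'(z)/\Pi_K(z)\le3/2$, so $\Pi_K(z)\le\Pi_K(tz)\le t^{3/2}\Pi_K(z)$ for all $z>0$ and $t\ge1$. The remaining claims follow.
\end{proof}

\subsection{Narrow Bands}

In low dimensions, better constants come from moving both arguments of the kernel at once. Let
\[
\Lambda_D=\frac1D\sum_{j=1}^D\csc\frac{(2j-1)\pi}{4D},
\]
so that $\Lambda_1=\sqrt2$, $\Lambda_2=1.8477\ldots$ and $\Lambda_3=2.104\ldots$

\begin{theorem}[Narrow Bands]
\label{thm:narrow}
Fix $D$, $K$ and $\rho$. As $\delta\to0$,
\[
\Big(\frac1{\sqrt D}+o(1)\Big)\frac{\sqrt\delta}\rho\le\underline P\le\overline P\le\Big(\frac2{\Lambda_D}+o(1)\Big)\frac{\sqrt\delta}\rho.
\]
For $K=\infty$, the constant $1/\sqrt D$ may be replaced by $\sqrt{2/D}$. In particular, for $D=1$ and $K=\infty$, both prices are asymptotic to $\sqrt{2\delta}/\rho$.
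\end{theorem}

\begin{proof}
By Theorem \ref{thm:red}, it suffices to bound $\omega_K$.

\textit{Lower bounds.} In $p$ variables, with $T_N$ the Chebyshev polynomial of degree $N$, let
\[
H=T_N\Big(\frac{\delta+\sum_{i=1}^p\cos\theta_i}{p-\delta}\Big),\qquad a=\operatorname{arccosh}\frac{p+\delta}{p-\delta}\sim2\sqrt{\delta/p}.
\]
On $[0,1]^p$ we have $|H|\le H(0)=\cosh(Na)$, and $|H|\le1$ if some variable is at least $\delta$. The ellipse $\{\cos\zeta:|\Im\zeta|\le\rho\}$ is convex. So on the polystrip of width $\rho$, the argument of $T_N$ lies in the corresponding ellipse for some $\rho'$, where $\rho'\to\rho$ as $\delta\to0$. There $|H|\le e^{N\rho'}$, and (N1) gives $\norm H_\rho\le B:=CN^pe^{N\rho'}$.

For $p=D$, compare $H\otimes H/B^2\in\G_1$ with zero. It is at most $e^{Na}/B^2$ on $\mcal{O}$ and at least $e^{2Na}/(4B^2)$ at the origin. Taking $N=\lceil\log(1/\eps)/(2\rho'-a)\rceil$ gives $\underline P\ge a/(2\rho'-a)$.

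For $p=2D$, regard $H$ as a symmetric kernel and expand it in the products $\phi_\nu\otimes\phi_{\nu'}$. By (N2), $H/B$ is a difference of two members of $\G_\infty$. It is at most $1/B$ on $\mcal{O}$ and at least $e^{Na}/(2B)$ at the origin. Taking $N=\lceil\log(1/\eps)/\rho'\rceil$ gives $\underline P\ge a/\rho'$ for $K=\infty$.

\textit{Upper bound.} Let $\Delta=g-g'$, where $g,g'\in\G_K$ and $|\Delta|\le\eps<1$ on $\mcal{O}$. Write $\theta_d,\theta_d'$ for the angles of $s_d,t_d$, and put $a_d=\theta_d-\theta'_d$, $b_d=\theta_d+\theta'_d$. Then
\[
s_d-t_d=\sin(a_d/2)\sin(b_d/2),
\]
and the polystrip becomes $\{|\Im a_d|+|\Im b_d|<2\rho\text{ for all }d\}$. Let $\Phi$ be the maximum of $|\Delta|/2$ over the $2^D$ ways of exchanging $\theta_d$ with $\theta_d'$. It is even in each $a_d$ and each $b_d$. The function $v=1+\log\Phi/\log(1/\eps)$ is plurisubharmonic, is at most one, and is nonpositive on $\mcal{O}$. Let $\mu$ be the maximum of zero and its values at real points. Fix a real point $(a^0,b^0)$. After reflecting coordinates, we may assume $|a_d^0|,|b_d^0|\le\pi$.

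Fix $\gamma>0$ and put $\eta=2(1+\gamma)\sqrt\delta/(\rho\Lambda_D)$. For $j\in\mathbb Z$, let $\Gamma_j$ be the arc of the unit circle with central angle $\varphi_j=j\pi/(2D)$ and normalized length $\eta/(4D)$. There are $4D$ distinct arcs, disjoint for small $\delta$. Let $\Psi_j$ be holomorphic on the disc, with $\Psi_j(0)=0$ and imaginary part equal to the Poisson integral of $\mathbf 1_{\Gamma_j}-\mathbf 1_{\Gamma_{j+2D}}$. Off the arcs,
\[
\Psi_j(e^{i\varphi})=\frac1\pi\int_{\Gamma_j}\csc(u-\varphi)\,du.
\]
This has the sign of $\csc(\varphi_j-\varphi)$, and by convexity its modulus is at least $\eta|\csc(\varphi_j-\varphi)|/(2D)$. Set $A_d=2\rho\sum_{j=d+1}^{d+D}\Psi_j$ and $B_d=A_{d+D}$. Then $A_{d+2D}=-A_d$, and $|\Im A_d|+|\Im B_d|<2\rho$ in the disc.

Suppose $\varphi=\varphi_j+u$, with $0<u<\pi/(2D)$, lies off the arcs. Choose $d\in\{1,\dots,D\}$ congruent to $j$ modulo $D$. The function $c(u)=D^{-1}\sum_{i=0}^{D-1}\csc\{i\pi/(2D)+u\}$ is a sum of log-convex functions, hence log-convex, and $c(\pi/(4D))=\Lambda_D$. Thus at $e^{i\varphi}$,
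\begin{equation}
\label{eqn:prod}
|A_dB_d|=|A_jB_j|\ge(\rho\eta)^2\,c\Big(\frac\pi{2D}-u\Big)c(u)\ge(\rho\eta\Lambda_D)^2=4(1+\gamma)^2\delta.
\end{equation}

Substitute $a_d=\{(a_d^0)^2+A_d^2\}^{1/2}$ and $b_d=\{(b_d^0)^2+B_d^2\}^{1/2}$ into $v$. The identity $2(\Im\sqrt\zeta)^2=|\zeta|-\Re\zeta$ shows that $|\Im a_d|\le|\Im A_d|$ and $|\Im b_d|\le|\Im B_d|$. By evenness, we obtain a well-defined function on the disc, with continuous exponential. It is subharmonic off the discrete set of branch points, and hence everywhere. Its value at the center is $v(a^0,b^0)$.

Outside the arcs and a further set of normalized length $O(\delta^{1/4})$, all $A_d$ and $B_d$ are real and at most $\delta^{1/4}$ in modulus. There $|A_d|\le|a_d|\le\pi+\delta^{1/4}$, so $|\sin(a_d/2)|\ge(1-o(1))|A_d|/2$, and likewise for $b_d$. By (\ref{eqn:prod}), these boundary points map into $\mcal{O}$ when $\delta$ is small. We have $v\le1$ on the arcs and $v\le\mu$ on the exceptional set, so (N4) gives
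\[
v(a^0,b^0)\le\eta+O(\delta^{1/4})\mu,
\]
uniformly in the point, in $\Delta$ and in $\eps$. Hence $\mu\le(1+o(1))\eta$, and $\omega_K(\eps)\le2\eps^{1-(1+o(1))\eta}$. Since $\gamma>0$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
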